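# Status hierarchy and the emergence of cooperation in large groups: The best possible thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Chang and Chiang (2020) let status cooperators contribute to a public good with probability equal to the global reaching centrality of their group's hierarchy. They analyze two-level hierarchies and ask what other structures would achieve. We answer this question for groups of $n$ players seated at random in an arbitrary organizational chart, in which defectors exercise no authority. The population is large and randomly mixed.

In the two-level model, cooperation emerges only if the benefit-to-cost ratio is of order $n$. We prove that the best acyclic chart makes cooperation risk dominant at the ratio $(\frac12+o(1))\ln^2 n$. For a single cooperator to fixate more often than a neutral mutant under weak selection, the best acyclic threshold is $(1+o(1))\sqrt{2\ln 2\cdot n\ln n}$. Each result consists of a construction and a matching lower bound. Dominance cycles can improve these thresholds by at most constant factors, and no chart comes close to both optima at once.

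## 1 INTRODUCTION

A theory of how status organizes cooperation should say how large a group status can organize. Mark (2018) showed that players who contribute once a single leader has appeared can resist invasion by defectors. Lee, Chang and Chiang (2020) allowed several leaders and tied the willingness to contribute to a network measure of hierarchy, the global reaching centrality (GRC) of Mones, Vicsek and Vicsek (2012). In both models, the conditions favorable to cooperation narrow as groups grow.

These models have only two levels, although the GRC is defined for every directed graph. Lee et al. leave deeper and cyclic structures to future research. We keep their measure, their two strategies and their payoffs, and optimize over the structure.

We use the two standard criteria for emergence in a large finite population. Cooperation is *risk dominant* if one cooperator is more likely to take over a population of defectors than the reverse. Its *fixation is favored* if, under weak selection, one cooperator takes over more often than a neutral mutant. Each criterion holds above a threshold value of the benefit-to-cost ratio $b/c$. For players seated at random in a chart, we obtain the following thresholds. The first row is calculated below from the earlier authors' payoffs.

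| Hierarchy | Risk dominance | Favored fixation |
|---|---|---|
| Mark; Lee et al. | $\approx 0.58\,n$ | $\approx 0.56\,n$ |
| Best transitive chart | $(n+1)/2$ | $n(n+2)/(2n+1)$ |
| Best acyclic chart | $\sim\frac12\ln^2 n$ | $\sim\sqrt{2\ln2\cdot n\ln n}$ |
| Best chart, cycles allowed | $\Theta(\ln^2 n)$ | $\Theta(\sqrt{n\ln n})$ |

The gain comes from delegation. When authority passes along a chain, a defector breaks the chain and reduces the contributions on which it would have free-ridden. The limit comes from the fragments that remain. Some fragments are much longer than average by chance, and the GRC registers them as hierarchy. The main work of this paper is to prove that no design avoids this residue.

## 2 HIERARCHY AND EMERGENCE: EARLIER ACCOUNTS

### 2.1 Organizational structure and cooperation

Hierarchy has been shown to help cooperation by localizing interaction (Glance and Huberman, 1993) and by seeding clusters of cooperators around high-ranking players (Liang et al., 2020). The idea that ordering players makes each of them pivotal appears in models of targeted punishment (Johnson, 2015) and sequential contribution (Gallice and Monzón, 2019). In our game, the whole group shares the benefit, contributions are simultaneous, and nobody is punished.

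Mathematically, our problem concerns networks under random failure (Callaway et al., 2000). One of our quantities resembles the robustness index of Schneider et al. (2011), the area under a curve of largest-component sizes. Mones (2013) calculated the GRC of random networks. Here we need bounds for every directed graph, and for the *difference* between its largest and its average reach. Our constructions use two classical ideas: the logarithmic length of the longest run of successes (Erdős and Rényi, 1970), and the sharp switching of series-parallel circuits (Moore and Shannon, 1956).

### 2.2 The model of Lee et al.: what we retain and what we extend

A group contains status cooperators ($C$) and defectors ($D$). Each player either keeps $c$ or produces a benefit $b$ that is divided among all $n$ members. Defectors neither lead nor contribute. In Lee et al., each cooperator becomes a leader with probability $1/n$, and leaders dominate all nonleaders. With $x\ge1$ leaders, each cooperator contributes with probability

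$$H_n(x)=\left(\frac{n-x}{n-1}\right)^2,$$

which is the GRC of that structure. With no leader, nobody contributes.

We change only the structure to which the GRC is applied. Keeping the measure matters. If the probability of contributing could be chosen freely, the rule "contribute only when no defector is present" would make both thresholds equal to 1, and hierarchy would play no part.

## 3 THE MODEL

We first define charts (Section 3.1) and derive the thresholds (Section 3.2). Two special cases lead to the general theorem (Section 3.3). We then prove its lower bounds (Section 3.4) and construct the charts that attain them (Section 3.5). Two longer arguments are in the Appendix.

### 3.1 Charts and the cooperation probability

A *chart* $G$ is a loopless directed graph on $n$ seats with at least one edge. Players are seated uniformly at random. A cooperator exercises the authority of its seat, and a defector does not. Thus, if cooperators occupy the set $S$, the realized hierarchy $G_S$ retains all seats and exactly those edges whose tails lie in $S$.

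Let $r(w)$ be the number of other seats reachable from $w$ in $G_S$. Write

$$M=\max_w r(w),\qquad \Delta=\sum_w\bigl(M-r(w)\bigr).$$

Each cooperator contributes with probability

$$GRC(G_S)=\frac{\Delta}{(n-1)^2}\le\frac{M}{n-1}. \tag{1}$$

Let $h_k$ be the average of this probability over all sets $S$ of size $k$. In particular, $h_0=0$.

The chart may also be drawn at random, independently of the players' types, in which case $h_k$ is averaged over the draw. For example, make each seat a leader's seat with probability $1/n$, with edges to all nonleader seats. If there are $X$ leader seats and $x\ge1$ of them hold cooperators, the GRC is $(n-x)(n-X)/(n-1)^2$. This reproduces every $h_k$ of Lee et al. to within $1/(n-1)$.

### 3.2 Random mixing and the two thresholds

A player with $i$ cooperators among its partners has expected payoff

$$W_i(C)=c(1-h_{i+1})+\frac{b(i+1)h_{i+1}}n,\qquad W_i(D)=c+\frac{b\,i\,h_i}{n}.$$

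Consider the Moran process in a randomly mixed population of size $N$, with fitness exponential in payoff. Let $\rho_C$ and $\rho_D$ be the fixation probabilities of single mutants. We use the following criteria (Kurokawa and Ihara, 2009; Gokhale and Traulsen, 2010, equations 5 and 7). For fixed $n$ and large $N$, apart from cases of equality:

- $\rho_C>\rho_D$ exactly when $\sum_{i=0}^{n-1}[W_i(C)-W_i(D)]>0$, at any positive intensity of selection.
- Under weak selection, $\rho_C>1/N$ exactly when $\sum_{i=0}^{n-1}(n-i)[W_i(C)-W_i(D)]>0$.

After summation by parts, these conditions become $b/c>A$ and $b/c>F$, respectively, where

$$A=\frac{\sum_k h_k}{h_n},\qquad F=\frac{n\sum_k(n+1-k)h_k}{\sum_k k\,h_k}. \tag{2}$$

We set $A=\infty$ if $h_n=0$.

In Lee et al., $h_k=\mathbb E\,H_n(\mathrm{Bin}(k,1/n))$. In Mark's equations, as they describe them, $h_k=1-(1-1/n)^k$. Both equal $1-e^{-k/n}+O(1/n)$, so Riemann sums give

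$$A\sim\frac{n}{e-1},\qquad F\sim\frac{e-2}{4-e}\,n .$$

For general charts, an integral form is more convenient. Let each seat independently hold a defector with probability $q$, put $f=1-q$, and let $g(q)$ be the expected GRC. Define

$$I_0=\int_0^1 g(q)\,dq,\qquad I_1=\int_0^1 q\,g(q)\,dq,\qquad \theta=\frac{I_1}{I_0}.$$

Beta integrals give $\sum h_k=(n+1)I_0$ and $\sum(n+1-k)h_k=(n+1)(n+2)I_1$. Hence

$$A=\frac{(n+1)I_0}{g(0)},\qquad F=\frac{n(n+2)\theta}{n+1-(n+2)\theta}\ge n\theta, \tag{3}$$

and $F\sim n\theta$ whenever $\theta\to0$. We will also use

$$q\le\ln(1/f)\le q/f,\qquad \int_0^1\frac{q\,dq}{\ln(1/f)}=\int_0^\infty\frac{e^{-t}-e^{-2t}}t\,dt=\ln2. \tag{4}$$

### 3.3 From two special cases to all charts

Call a chart *transitive* if edges $u\to v\to w$ with $u\ne w$ imply the edge $u\to w$. This includes every system of ranks in which each rank directly dominates all lower ranks. Adding levels in this way accomplishes little.

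**Proposition 1.** *Every transitive chart has $A\ge(n+1)/2$ and $F\ge n(n+2)/(2n+1)$. The single-leader star attains both bounds.*

*Proof.* In a transitive chart, a cooperator's reach is its out-degree. Given $|S|=k\ge2$, fix a cooperator of maximum reach. Replacing any other cooperator by a defector preserves $M$ and cannot decrease $\Delta$. Therefore $h_{k-1}\ge\frac{k-1}{k}h_k$, so $h_k/k$ is nonincreasing. This gives the bound on $A$. It also gives

$$\bar k:=\frac{\sum kh_k}{\sum h_k}\le\frac{\sum k^2}{\sum k}=\frac{2n+1}3,$$

which bounds $F=n(n+1-\bar k)/\bar k$. The star has $h_k=k/n$, so it attains equality. ∎

Now consider a *chain*, in which each seat has an edge only to the next. Take $K$ disjoint chains with at most $n$ seats altogether, and let $Y$ be the length of the longest run of consecutive cooperators. A maximal run begins at the top of a chain or just after a defector, so $\Pr(Y\ge l)\le(K+nq)f^l$. Consequently,

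$$\mathbb EY\le\int_0^\infty\min\{1,(K+nq)f^l\}\,dl=\frac{1+\ln(K+nq)}{\ln(1/f)}. \tag{5}$$

A single chain of $n$ seats has $M\le Y$ and $g(0)=n/(2n-2)$. Using $g\le1$ for $q<1/n$, and (1) and (5) elsewhere, we obtain

$$A\le(1+1/n)\bigl(\ln^2n+2(1+\ln2)\ln n+2\bigr).$$

For $n=1000$, the chain therefore makes cooperation risk dominant at $b/c=74$. Every transitive chart requires more than 500. The theorem determines how far this improvement can go.

**Theorem 2.** *As $n\to\infty$, the minima over acyclic charts on $n$ seats satisfy*

$$\min A\sim\tfrac12\ln^2n,\qquad \min F\sim\sqrt{2\ln2\cdot n\ln n},\qquad \min(AF)\sim\ln2\cdot n\ln n.$$

*Each is attained asymptotically by charts with $h_n\to1$. The charts attaining the second can be chosen to have $A\sim F$.*

*Uniformly over all charts, including those with cycles,*

$$A\ge\bigl(\tfrac1{16}-o(1)\bigr)\ln^2n,\qquad F\ge(1-o(1))\sqrt{\ln2\cdot n\ln n},\qquad AF\ge\bigl(\tfrac{\ln2}2-o(1)\bigr)n\ln n.$$

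*The lower bounds for either class also hold for charts drawn at random from that class.*

### 3.4 The hierarchy that defection cannot remove

Let $R-1$ be the maximum reach when all players are cooperators. Then $G$ contains a tree $T$ on $R$ seats, directed away from its root. By (1),

$$g(q)\le R/n\quad\text{for every }q. \tag{6}$$

The next lemma supplies a floor to go with this ceiling. Put $(a,\kappa)=(1,1)$ for acyclic charts and $(a,\kappa)=(4,\frac12)$ for arbitrary charts.

**Lemma 3.** *Fix $0<\varepsilon<1/4$. Suppose that $R\ge n/\ln^3n$ and that all out-degrees are at most $\ln^3n$. Uniformly in the chart and in $n^{-(1-2\varepsilon)/a}\le q\le1-\varepsilon$,*

$$g(q)\ge(\kappa-o(1))\frac{RL}{n^2},\qquad\text{where}\quad L=\left\lfloor\frac{\ln(n^{1-\varepsilon}q^a)}{\ln(1/f)}\right\rfloor.$$

*Proof.* In this range $L\to\infty$ uniformly, and

$$L\le\frac{\ln n}q,\qquad p:=f^L\ge\frac1{n^{1-\varepsilon}q^a}. \tag{7}$$

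Given an integer $s=o(R)$, divide $T$ into *regions* as follows. Choose a lowest seat whose remaining subtree has at least $s$ seats, remove that subtree, and repeat. The regions are disjoint subtrees with between $s$ and $s\ln^3n$ seats. Fewer than $s$ seats are left over.

We treat acyclic charts here and arbitrary charts in Section 5.1. Take $s=L\lceil\ln n\rceil\le2\ln^2n/q=o(R)$. Order all seats so that every edge of $G$ points forward. Call a seat *eligible* if it belongs to a region and is not among the first $L$ seats of that region. All but $s+LR/s=o(R)$ seats of $T$ are eligible.

*A run above a seat adds to its reach.* An eligible seat $w$ and the earlier seats of its region form a subtree with at least $L+1$ seats. Growing a connected set from $w$ within this subtree, fix a set $Q(w)$ of $L$ earlier seats such that $Q(w)\cup\{w\}$ is a subtree.

If $Q(w)\subseteq S$, the top of this subtree reaches its other $L$ seats and everything that $w$ reaches. These two sets are disjoint, since $w$ reaches only later seats. Thus

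$$Q(w)\subseteq S\quad\Longrightarrow\quad M\ge r(w)+L. \tag{8}$$

*Many opportunities produce such a run.* Put $J=\lceil3\ln n/p\rceil$ and fix $t\in\{0,\dots,n-1\}$. Reveal the players' types from the last seat to the first. When $w$ is revealed, $r(w)$ is known and all of $Q(w)$ is still unrevealed. If $w$ is eligible, $r(w)\ge t$, and no set has yet been marked in its region, mark $Q(w)$. Stop marking after $J$ sets.

Consider the product, over the sets $Q$ marked so far, of

$$\frac{\Pr(Q\not\subseteq S\mid\text{types revealed so far})}{1-p}.$$

A new factor starts at 1. The marked sets are disjoint, so each revelation changes at most one factor. The product is therefore a martingale with mean 1. It follows that the probability of marking $J$ sets, none contained in $S$, is at most $(1-p)^J\le n^{-3}$.

By (8) and a union bound, with probability at least $1-n^{-2}$ the following holds for every $t$: if at least $J$ regions contain an eligible seat of reach at least $t$, then $M\ge t+L$.

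*Most seats fall short of the maximum.* Apply this with $t=\max(0,M-L+1)$, for which $M\ge t+L$ is impossible. Fewer than $J$ regions then contain an eligible seat with $M-r(w)<L$. By (7), those regions hold at most

$$Js\ln^3n=O(n^{1-\varepsilon}\ln^6n)=o(R)$$

seats. Every other eligible seat contributes at least $L$ to $\Delta$. Hence $\mathbb E\Delta\ge(1-o(1))RL$. ∎

*Proof of the lower bounds in Theorem 2.* Under the hypotheses of Lemma 3, integration from $n^{-(1-2\varepsilon)/a}$ to $\varepsilon$, using (4), gives

$$I_0\ge\left(\frac{\kappa(1-\varepsilon)(1-2\varepsilon)}{2a}-o(1)\right)\frac{R\ln^2n}{n^2}. \tag{9}$$

Integration from $\varepsilon$ to $1-\varepsilon$ gives

$$\int_\varepsilon^1q\,g(q)\,dq\ge(\kappa\gamma_\varepsilon-o(1))\frac{R\ln n}{n^2},\qquad \gamma_\varepsilon=(1-\varepsilon)\int_\varepsilon^{1-\varepsilon}\frac{q\,dq}{\ln(1/f)}. \tag{10}$$

Here $\gamma_\varepsilon\to\ln2$ as $\varepsilon\to0$.

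Suppose instead that a hypothesis of the lemma fails. Then some seat $v$ has out-degree $d\ge R\ln^3n/n$. For each $w\ne v$, with probability $fq$ the seat $v$ holds a cooperator and $w$ a defector, in which case $M-r(w)\ge d$. Thus $g(q)\ge fqR\ln^3n/n^2$, and (9) and (10) again hold for large $n$.

Equations (3), (6) and (9) give $A\ge(\kappa/(2a)-o(1))\ln^2n$, since $\varepsilon$ is arbitrary. Likewise, (10) gives

$$AF\ge\frac{n^2I_1}{g(0)}\ge(\kappa\ln2-o(1))\,n\ln n. \tag{11}$$

For $F$, we may assume $\theta<\varepsilon^2$, since otherwise $F\ge\varepsilon^2n$. By the definition of $\theta$ and (6),

$$0=\int_0^1(q-\theta)g(q)\,dq\ge-\frac Rn\cdot\frac{\theta^2}2+(1-\varepsilon)\int_\varepsilon^1q\,g(q)\,dq.$$

With (10), this yields $\theta^2\ge(2\kappa(1-\varepsilon)\gamma_\varepsilon-o(1))\ln n/n$. Therefore

$$F\ge(1-o(1))\sqrt{2\kappa\ln2\cdot n\ln n}.$$

Finally, $A$, $F$ and the middle expression in (11) are ratios of nonnegative linear functions of $(h_k)$. Their lower bounds survive averaging over charts. ∎

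### 3.5 The optimal charts

**Risk dominance.** Place one root above $K=\lceil\sqrt{\ln n}\,\rceil$ chains whose lengths differ by at most one. Every other seat reaches at most $(n-1)/K$ seats, so $g(0)\ge1-1/K$. The root's expected reach is at most $K/q$. By (1) and (5),

$$(n-1)g(q)\le\frac Kq+\frac{1+\ln(K+nq)}{\ln(1/f)}.$$

For $q\ge1/n$, we have $\ln(K+nq)\le\ln(nq)+\ln(K+1)$. Using $g\le1$ below $1/n$, and (4), we find

$$(n-1)I_0\le\tfrac12\ln^2n+O(\ln^{3/2}n),\qquad (n-1)I_1\le\ln2\cdot\ln n+O(K).$$

Thus $A\le(\frac12+o(1))\ln^2n$. Moreover, $\theta\to0$ by (9), so

$$AF\sim n^2I_1/g(0)\le(\ln2+o(1))\,n\ln n.$$

This chart attains the first and third minima in Theorem 2.

**Favored fixation.** The lower-bound proof suggests what the best chart must do. It should stay almost intact until the proportion of defectors reaches

$$\sigma=\sqrt{2\ln2\cdot\ln n/n},$$

and then fall to the floor of Lemma 3. Fix an integer $K\ge2$ and put

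$$\ell=\left\lfloor\frac1{K\sigma\log_2n}\right\rfloor,\qquad \ell'=\left\lceil\frac{\ln K}\sigma\right\rceil.$$

The chart has a root and $K^6$ identical *departments*.

- A department is a binary tree, filled level by level, with each node replaced by a chain of $\ell$ seats. The last seat of a chain points to the first seats of its child chains.
- Each department has $K$ separate *access chains* of $\ell'$ seats. The root points to their first seats, and their last seats point to the department's first seat.

Make the departments as large as possible and leave the remaining $O(\ell)$ seats isolated. The chart is acyclic. Its access chains disconnect the departments near $q=\sigma$, and the departments then break into small pieces as $q$ increases.

**Lemma 4.** *If $K$ tends to infinity sufficiently slowly with $n$, this chart has $g(0)\to1$, $I_0\sim\sigma$ and $I_1\le(1+o(1))\sigma^2$.*

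The proof is in Section 5.2. By (3), the chart has $A\sim n\sigma$ and $F\le(1+o(1))n\sigma$. Together with the lower bounds, this proves Theorem 2. ∎

## 4 General Discussion

The linear growth of the required benefit in the earlier models is shared by every transitive chart. With the same measure and payoffs, delegated authority reduces the requirement to the orders in Theorem 2, and no chart reduces those orders further.

### 4.1 Implications

The results can be read as limits on group size for a large ratio $b/c$. The two-level model meets either criterion only in groups of size proportional to $b/c$. With the best acyclic chart, the largest group in which cooperation is risk dominant has size

$$\exp\bigl((1+o(1))\sqrt{2b/c}\,\bigr).$$

The largest in which its fixation is favored, or in which both criteria hold, has size

$$(1+o(1))\frac{(b/c)^2}{4\ln2\cdot\ln(b/c)}.$$

Since $h_n\to1$ in our constructions, almost everyone contributes once status cooperation has spread.

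Lee et al. found that adding cooperators can backfire. The bound on $AF$ shows that fragility can backfire too. Any chart with $A=O(\ln^2n)$ has $F=\Omega(n/\ln n)$, far above the optimum. A hierarchy that collapses at the first few defections gives an invading lineage little help until it has almost taken over.

### 4.2 Limitations and future directions

First, the exact constants are proved only for acyclic charts. With cycles, our bounds differ by a factor of 8 for $A$ and $\sqrt2$ for $F$.

Second, the criteria concern stochastic evolution with $N$ large relative to $n$. They do not imply that emergence is fast. Whenever $b/c<n$, a lone cooperator is still at a disadvantage, because $W_0(C)-W_0(D)=h_1(b/n-c)$. We have not treated assortative mixing.

Finally, our charts are institutions given in advance, whereas the earlier hierarchies arise from independent signals. We also retain the assumption that defectors never claim status. A recent essay argues that Mark's assumptions bias his model toward cooperation ("Can status evolve to organize cooperation?", 2026). Our results do not address that criticism. They establish what structure can achieve when the two strategies are taken as given.

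## 5 Appendix

### 5.1 Proof of Lemma 3 when cycles are allowed

Here $a=4$. Form regions using $s=\lceil L\ln n/q\rceil\le2\ln^2n/q^2=o(R)$, and put $\lambda=1+\mathbb EM$.

Each defector contributes $M$ to $\Delta$. By Chernoff's bound, there are at least $qn/2$ defectors except with probability $e^{-qn/8}\le1/n$. Hence $\mathbb E\Delta\ge\frac{qn}2(\lambda-2)$. If $\lambda>3L/q$, this is at least $nL$ and we are done. Assume from now on that $\lambda\le3L/q$.

Let $\pi_w(x)$ be the probability that $w$ reaches $x$, with $\pi_w(w)=1$. Define

$$\mu(w)=\sum_x\pi_w(x),\qquad \varphi(Q)=\sum_x\max_{w\in Q}\pi_w(x).$$

Then $\mathbb E\Delta=\sum_w(\lambda-\mu(w))$, and every term is nonnegative. If a subtree $Q$ consists of cooperators, its top reaches everything that any member reaches. Conditioning on $Q\subseteq S$ only adds edges, so

$$\mathbb E[1+M\mid Q\subseteq S]\ge\varphi(Q). \tag{12}$$

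Put $\eta=L/\ln n$. Call a region *rich* if it contains a subtree $Q$ of $L$ seats with $\varphi(Q)>\lambda+\eta$.

*Few regions are rich.* Choose one such subtree in each of the $\nu$ rich regions. Let $Z$ count those contained in $S$. Then $Z$ is binomial with mean $z=\nu p$. Set $\delta=q/(6\ln n)$, so that $\delta\lambda\le\eta/2$. By (12), Chernoff's bound, and $Z(1+M)\le n^2$,

$$z(\lambda+\eta)\le\mathbb E[Z(1+M)]\le(1+\delta)z\lambda+n^2e^{-\delta^2z/3}.$$

Thus $z\eta/2\le n^2e^{-\delta^2z/3}$. This forces $z<6\ln n/\delta^2$, since otherwise the left side exceeds 1 and the right side does not. By (7), the number of seats in rich regions is at most

$$\nu s\ln^3n=O\!\left(\frac{\ln^8n}{pq^4}\right)=O(n^{1-\varepsilon}\ln^8n)=o(R).$$

*Every other region contributes to $\Delta$.* Let $\Omega$ be a region of $m$ seats that is not rich. Any subtree of $\Omega$ with at most $L$ seats extends to one with exactly $L$, so it has $\varphi\le\lambda+\eta$.

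Walk around the tree $\Omega$, traversing each edge twice. Let $u_i$ be the child endpoint of the $i$th edge traversed, for $1\le i\le2m-2$, and put $u_i=u_{2m-2}$ for larger $i$. Each seat other than the top appears twice among the first $2m-2$ terms. Every window $\{u_i,\dots,u_{i+L-2}\}$ lies in a subtree of at most $L$ seats.

Write $P_i=\varphi(\{u_1,\dots,u_i\})$. Comparing the maxima separately for each $x$ gives

$$P_{i+L-2}-P_i\le\varphi(\{u_i,\dots,u_{i+L-2}\})-\mu(u_i)\le\lambda+\eta-\mu(u_i).$$

Sum over $1\le i\le2m-2$. The left side telescopes. We have $P_i\ge m-1$ for $i\ge2m-2$, and $P_i\le\lambda+\eta$ for $i\le L-2$. Therefore

$$(L-2)(m-1-\lambda-\eta)\le2\sum_{w\in\Omega}\bigl(\lambda+\eta-\mu(w)\bigr).$$

Since $\lambda\le3m/\ln n$ and $\eta=o(L)$, it follows that

$$\sum_{w\in\Omega}(\lambda-\mu(w))\ge(\tfrac12-o(1))Lm.$$

These regions cover $(1-o(1))R$ seats, so $\mathbb E\Delta\ge(\frac12-o(1))RL$. ∎

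### 5.2 Proof of Lemma 4

We first let $n\to\infty$ with $K$ fixed. Implied constants may depend on $K$.

*Survival below $\sigma$.* A department seat has at most $\ell\log_2n\le1/(K\sigma)$ ancestors within its department. Every seat has $O(1/\sigma)=o(n)$ ancestors in the whole chart. Hence $\sum_wr(w)=o(n^2)$, and

$$g(q)\ge\mathbb E\,r(\text{root})/n-o(1).$$

Departments contain $n-o(n)$ seats, so $g(0)\to1$. The root reaches any given department seat with probability at least

$$f\,\bigl[1-(1-f^{\ell'})^K\bigr]f^{1/(K\sigma)}.$$

At $q=u\sigma$, we have $f^{\ell'}\to K^{-u}$. Fatou's lemma gives

$$\liminf_n\frac{I_0}\sigma\ge e^{-1/K}\int_0^1\bigl[1-(1-K^{-u})^K\bigr]\,du. \tag{13}$$

*Collapse above $\sigma$.* A department has an access chain consisting entirely of cooperators with probability at most $\min(1,K^{1-q/\sigma})$. If $U$ denotes the largest reach of a department seat, then

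$$\mathbb EM\le n\min(1,K^{1-q/\sigma})+\mathbb EU+O(\ell').$$

Now $U^2$ is at most the number of ordered pairs of seats in a common department whose connecting path, ignoring directions, survives in $G_S$. Put

$$\Lambda=\lceil\tfrac14\ell\log_2n\rceil\sim1/(4K\sigma).$$

A path contains in full all but at most three of the chains it meets. Each chain adjoins at most three others in its department. Thus only $O(\ell\,2^{\Lambda/\ell})=O(n^{3/4})$ seats of a department lie within distance $\Lambda$ of a given seat.

A path of length greater than $\Lambda$ has at least $\Lambda$ distinct tails, so it survives with probability at most $e^{-q\Lambda}$. There are at most $n^2/K^6$ pairs altogether. Hence

$$\mathbb EU^2\le O(n^{7/4})+n^2K^{-6}e^{-q\Lambda},$$

and so

$$\frac{\mathbb EM}n\le\min(1,K^{1-q/\sigma})+K^{-3}e^{-q\Lambda/2}+O(n^{-1/8}). \tag{14}$$

*The remaining fragments.* Suppose $q\ge q_1:=2\ln n/\ell$, and note that $q_1=O(\sigma\ln^2n)$. Except with probability $ne^{-q\ell}\le1/n$, no chain contains $\ell$ consecutive cooperators.

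Regard the root as a chain of one seat. All other chains have at least $\ell$ seats when $n$ is large. Outside the exceptional event, a seat can therefore reach only into its own chain and the at most $K^7$ chains immediately following it.

Put $B=K^7+1$. Then $r(w)\le B+X_w$, where $X_w$ is the sum of the lengths of the cooperator runs starting at $w$ and at the tops of those following chains. Without any conditioning, these at most $B$ run lengths are independent. Each is stochastically dominated by a variable $X$ with $\Pr(X=l)=qf^l$ for $l\ge0$. For $\beta=(1-1/K)\ln(1/f)$,

$$\mathbb Ee^{\beta X}=\frac q{1-f^{1/K}}\le K.$$

Jensen's inequality gives $\mathbb E\max_wX_w\le\beta^{-1}\ln(nK^B)$. Including the exceptional event, we obtain

$$\mathbb EM\le B+1+\frac{\ln n+B\ln K}{(1-1/K)\ln(1/f)}\qquad(q\ge q_1). \tag{15}$$

*Integration.* Apply (1), using (14) below $q_1$ and (15) above it. The error term in (14) contributes $o(\sigma)$ to $I_0$ and $o(\sigma^2)$ to $I_1$. The range above $q_1$ contributes $O(\ln^2n/n)=o(\sigma)$ to $I_0$. By (4), its contribution to $I_1$ is at most

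$$\left(\frac K{K-1}+o(1)\right)\frac{\ln2\cdot\ln n}{n}=\left(\frac K{2(K-1)}+o(1)\right)\sigma^2.$$

Integrating the first two terms of (14) over $[0,\infty)$ now gives

$$\limsup_n\frac{I_0}\sigma\le1+\frac1{\ln K}+\frac8{K^2}, \tag{16}$$

$$\limsup_n\frac{I_1}{\sigma^2}\le\frac12+\frac1{\ln K}+\frac1{\ln^2K}+\frac{64}K+\frac K{2(K-1)}. \tag{17}$$

The right sides of (13), (16) and (17) all tend to 1 as $K\to\infty$. Letting $K$ increase sufficiently slowly with $n$ proves the lemma. ∎
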